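# TWO-ARMED BANDITS WITH A GOAL; THE PRICE OF FEW SWITCHES WHEN ONE ARM IS KNOWN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A gambler makes unit bets on two arms and tries to raise his fortune to $G$ before it falls to $g$. One arm has a known success probability, and that of the other has an arbitrary prior distribution. Berry and Fristedt found optimal strategies for this problem that change arms an unbounded number of times. We determine how much is lost when at most $m$ changes are allowed.

The largest possible loss in the probability of success, over all goals, fortunes, known arms and priors, is of exact order $m^{-2}$. A fair known arm and a two-point prior give the lower bound. The upper bound rests on a general property of the problem with finite goals: the value of perfect information is a concave function of the fortune, measured in the natural scale of the known arm.

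The largest relative loss does not decrease with $m$. For every $m$ there are problems in which the optimal strategy nearly matches a gambler who knows both arms, while $m$ changes secure barely half of his probability of success. One half can always be secured with no change at all.

*Key words and phrases:* Bandits with a goal, gambler's ruin, limited switching, value of information, Bayesian sequential design.

## 1. Introduction

Consider a gambler whose fortune $k$ is an integer strictly between two goals $g$ and $G$. At each stage he pulls one of two arms, $\mathcal R$ or $\mathcal L$, and wins or loses one unit. Arm $\mathcal L$ wins with known probability $\lambda\in(0,1)$. Arm $\mathcal R$ wins with probability $\rho$, a random variable with distribution $R$. Given $\rho$, the pulls are independent. Play stops at either goal, and the gambler succeeds if his fortune $k_n$ tends to $G$. Either goal may be infinite. This is the problem of Berry and Fristedt (1980).

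**DEFINITION 1.1.** A *run* is a maximal string of consecutive pulls of one arm, and a *switch* is the passage from one run to the next. Let $U(k,R)$ be the supremum of the probability of success over all strategies. Let $U_m(k,R)$ be the supremum over strategies that never make more than $m$ switches.

Write $u(k,p)$ for the probability of success when every bet wins with probability $p$. A gambler who is told $\rho$ obtains $M(k,R)=Eu(k,\rho\vee\lambda)$. One who cannot switch obtains $U_0=u(k,\lambda)\vee Eu(k,\rho)$. Since $M\le u(k,\lambda)+Eu(k,\rho)$,

$$\tfrac12M\le U_0\le U_1\le\cdots\le U\le M.\tag{1.1}$$

The bounds $U_0\le U\le M$ are inequality (1.2) of Berry and Fristedt (1980). We ask how far their lower bound improves when $U_0$ is replaced by $U_m$.

**EXAMPLE 1.1.** Take $g=0$, $G=3$, $k=1$ and $\lambda=1/2$, and let $\rho$ be $1/4$ or $1$ with equal probabilities. By Theorem 4.2 of Berry and Fristedt (1980), as long as $\mathcal R$ has not failed, an optimal strategy must pull $\mathcal R$ at fortune $1$ and $\mathcal L$ at fortune $2$. A success on $\mathcal R$ followed by a failure on $\mathcal L$ can be repeated any number of times. So no optimal strategy has a bounded number of switches. ∎

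Throughout, $c$ and $C$ denote positive absolute constants whose values may change from line to line, and $A\asymp B$ means $cB\le A\le CB$. Our two main conclusions are that, for every $m\ge0$,

$$\sup\,(U-U_m)\asymp\frac1{(m+1)^2},\qquad\qquad \sup\frac{U}{U_m}=2.\tag{1.2}$$

The suprema are over $g,G,k,\lambda$ and $R$, with $U>0$ in the second. Berry and Fristedt interpret the arms as two treatments for one patient. In that setting (1.2) says that, in the worst case, the number of changes of treatment needed to come within $\varepsilon$ of the best probability of cure is of order $\varepsilon^{-1/2}$. When cure is unlikely, no fixed number of changes guarantees more than half of the best probability.

The classical one-armed bandit behaves differently. One switch suffices for a finite horizon (Bradt, Johnson and Karlin 1956) and for every regular discount sequence (Berry and Fristedt 1979). Altschuler and Talwar (2018) and Simchi-Levi and Xu (2019) study switching budgets for cumulative regret, and Riou, Honda and Sugiyama (2022) study bandits with ruin. We know of no earlier estimate of $U-U_m$ beyond (1.1).

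The exponent in (1.2) has a familiar heuristic source. In smooth diffusion models, a small switching cost produces a band of inaction whose width is of the order of the cube root of the cost (Dixit 1991). This suggests a loss of order $m^{-2}$, and also the device of overshooting a switching boundary, which we use. Here no smoothness is given, and the estimate must be uniform over all priors, including those that put the two arms on very different scales. The geometry of Section 5, with two processes run one at a time, resembles that of Mandelbaum, Shepp and Vanderbei (1990).

Section 2 sets up notation. Section 3 proves that the value of information is concave, and Section 4 uses this to obtain the upper bound on $U-U_m$. Section 5 gives the matching lower bound. Section 6 treats the ratio.

## 2. Preliminaries

Unless otherwise stated, the goals are finite and $g=0$. Play then ends almost surely under every strategy, and optimal strategies exist (Berry and Fristedt 1980, Theorem 3.1). We allow randomization. This does not change $U_m$, since a randomized strategy with at most $m$ switches is a mixture of nonrandomized ones with at most $m$ switches.

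Put $h(k)=u(k,\lambda)$ and $\theta=(1-\lambda)/\lambda$, so that $h(k+1)-h(k)$ is proportional to $\theta^k$. Given $\rho$, and under any strategy, $u(k_n,\rho\vee\lambda)$ is a supermartingale and $u(k_n,\rho\wedge\lambda)$ is a submartingale. Hence

$$u(k,\rho\wedge\lambda)\le P(\text{success}\mid\rho)\le u(k,\rho\vee\lambda).\tag{2.1}$$

Let $R_n$ be the posterior after $n$ stages. Let $\sigma R$ and $\varphi R$ be the posteriors after a success and a failure on $\mathcal R$, and let $p=E\rho$. We use the names of the arms for their transition operators:

$$\mathcal Rf(k,R)=pf(k+1,\sigma R)+(1-p)f(k-1,\varphi R),$$
$$\mathcal Lf(k,R)=\lambda f(k+1,R)+(1-\lambda)f(k-1,R).$$

Terms with coefficient zero are omitted.

**DEFINITION 2.1.** For $0<k<G$, the *cost* of pulling $\mathcal L$ is $\Delta=U-\mathcal LU$, and the cost of pulling $\mathcal R$ is $\Gamma=U-\mathcal RU$.

Since $U=\mathcal RU\vee\mathcal LU$, both costs are nonnegative and at least one is zero at each state. For any strategy and stopping time $T$, telescoping gives

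$$U(k,R)-EU(k_T,R_T)=E(\text{total cost of the first }T\text{ pulls}).\tag{2.2}$$

In particular, a strategy falls short of $U$ by exactly its expected total cost.

The next lemma is an algebraic form of the interchange argument in Theorem 3.3 of Berry and Fristedt (1980). Berry (1972) uses a similar recursion for the classical bandit.

**LEMMA 2.1.** For $2\le k\le G-2$,

$$\kappa:=\mathcal R\Delta-\Delta=\mathcal L\Gamma-\Gamma\ge0.\tag{2.3}$$

Moreover, if $0<k<G$ and $\Gamma(k,R)>0$, then $\Delta(j,R)=0$ for all $j\le k$ or for all $j\ge k$.

**PROOF.** The equality follows from $\mathcal R\mathcal LU=\mathcal L\mathcal RU$. The first expression is nonnegative when $\Delta=0$, and the second when $\Gamma=0$. Thus $\Gamma(\cdot,R)$ is a nonnegative convex function of $h$. If it is positive at $k$, it cannot have zeros on both sides of $k$. ∎

## 3. The Value of Information; General Theory

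For the informed gambler, the cost of one forced pull of $\mathcal L$ is

$$D(k,R):=M-\mathcal LM=Ed(k,\rho),\qquad d(k,\rho)=(\rho-\lambda)^+[u(k+1,\rho)-u(k-1,\rho)].$$

For $\rho>\lambda$, with $0^0=1$,

$$d(k,\rho)=d(1,\rho)\Big(\frac{1-\rho}{\rho}\Big)^{k-1}.\tag{3.1}$$

Such a pull never costs the uninformed gambler more.

**THEOREM 3.1.** For finite goals and every $\lambda$ and $R$, we have $\Delta\le D$. Equivalently, $M(k,R)-U(k,R)$ is a concave function of $h(k)$.

**PROOF.** If $G=2$, the assertion is $(p-\lambda)^+\le E(\rho-\lambda)^+$. Suppose $G\ge3$. Define a positive linear operator $\mathcal A$ by

$$\mathcal Af(k,R)=\begin{cases}pf(2,\sigma R),&k=1,\\ \mathcal Rf(k,R),&2\le k\le G-2,\\ (1-p)[f(G-2,\varphi R)+f(G-1,\varphi R)],&k=G-1.\end{cases}$$

Let $S(1,R)=E[(\rho-\lambda)^+u(1,\rho)]$, and let $S(k,R)=0$ for $k>1$. From (3.1) and $u(1,\rho)=\rho u(2,\rho)$ we get $D=\mathcal AD+S$. We claim that

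$$\Delta\le\mathcal A\Delta+S.\tag{3.2}$$

If $p$ is $0$ or $1$, then $\rho$ is known and $\Delta=D$. By Lemma 2.1, it remains to consider $0<p<1$ and $k\in\{1,G-1\}$. We may assume $\Delta(k,R)>0$, so that $U=\mathcal RU$ at $(k,R)$.

(i) Let $k=1$. Using $U\ge\mathcal RU$ at fortune $2$,

$$\begin{aligned}\Delta(1,R)&=pU(2,\sigma R)-\lambda U(2,R)\\&\le p\Delta(2,\sigma R)+(1-\lambda)pU(1,\sigma R)-\lambda(1-p)U(1,\varphi R).\end{aligned}$$

Let $w(\rho)$ be the conditional probability of success of a strategy that is optimal at $(1,\sigma R)$. Then $pU(1,\sigma R)=E[\rho w]$ and $(1-p)U(1,\varphi R)\ge E[(1-\rho)w]$. The last two terms therefore total at most $E[(\rho-\lambda)w]$, which is at most $S(1,R)$ by (2.1).

(ii) Let $k=G-1$. Put $V=1-U$ and $v_i=V(G-i,\varphi R)$, so that $V(G-1,R)=(1-p)v_2$. As an infimum of linear functions of the prior, $V$ is concave in the prior. Hence

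$$pV(G-1,\sigma R)+(1-p)v_1\le V(G-1,R)=(1-p)v_2.$$

It follows that

$$V(G-2,R)\le pV(G-1,\sigma R)+(1-p)v_3\le(1-p)(v_2-v_1+v_3).$$

Therefore

$$\begin{aligned}\Delta(G-1,R)&=(1-\lambda)V(G-2,R)-V(G-1,R)\\&\le(1-p)\big\{[\lambda v_1+(1-\lambda)v_3-v_2]+[(1-\lambda)v_2-v_1]\big\}.\end{aligned}$$

The two brackets are $\Delta(G-2,\varphi R)$ and $\Delta(G-1,\varphi R)$. This proves (3.2).

Thus $\Delta-D\le\mathcal A^n(\Delta-D)$ for every $n$. Since $\mathcal LU\ge h$, we also have $\Delta-D\le M-h\le R((\lambda,1])$. On functions of the form $Ef(k,\rho)$, the operator $\mathcal A$ acts under the expectation as the matrix $A_\rho$ obtained by putting $\rho$ for $p$ in its definition. Consequently

$$\Delta(k,R)-D(k,R)\le E\big[1_{\{\rho>\lambda\}}(A_\rho^n\mathbf 1)(k)\big].$$

The first column of $A_\rho$ sums to $1-\rho$, and every other column sums to $1$. The matrix is irreducible for $0<\rho<1$ and nilpotent for $\rho=1$. So for $\rho>0$ the entries of $A_\rho^n\mathbf 1$ are at most $G-1$ and tend to zero. Dominated convergence completes the proof. ∎

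## 4. Strategies with Few Switches; General Theory

**THEOREM 4.1.** For all goals, finite or infinite, and all $k,\lambda,R$ and $m\ge0$,

$$U-U_m\le\frac C{(m+1)^2}.$$

If the goals are finite and $\Lambda=\min\{G-g,\,1/|2\lambda-1|\}$, then

$$U-U_m\le \frac{C\,e^{-cm/\Lambda}}{(m+1)^{2}}.\tag{4.1}$$

We shall divide play into phases, each of which reduces the amount at stake by a fixed factor. To measure that amount, put $\pi=R([0,\lambda])$ and

$$Q(k,R)=[\pi(1-\pi)]^{1/2}\,[h(k)(1-h(k))]^{1/4}.$$

Pulling only $\mathcal R$ falls short of $M$ by at most $\pi h$. Pulling only $\mathcal L$ falls short by at most $(1-\pi)(1-h)$. Hence

$$M-U_0\le Q\le1.\tag{4.2}$$

Write $Q_T=Q(k_T,R_T)$. For any strategy and stopping time, the Cauchy–Schwarz inequality gives

$$(EQ_T)^2\le E\Big[1_{\{\rho\le\lambda\}}\sqrt{h(k_T)}\Big]\;E\Big[1_{\{\rho>\lambda\}}\sqrt{1-h(k_T)}\Big]\le Q^2.\tag{4.3}$$

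The last step holds because $h(k_n)$ is a supermartingale given $\rho\le\lambda$, and $1-h(k_n)$ is one given $\rho>\lambda$.

Let $\ell=\log[h/(1-h)]$. The *window* of $k$ is

$$W=\{j:0<j<G,\ |\ell(j)-\ell(k)|<1/50\}.$$

It is an interval of integers $[a,b]$. Let $N=b-a+1$.

**LEMMA 4.1.** If $N\ge2$, then $(N-1)|\log\theta|\le1/25$, $a>4N$, and $G-b>4N$.

**PROOF.** The ratios $h(b)/h(a)$ and $(1-h(a))/(1-h(b))$ lie in $[1,e^{1/25}]$. Since the increments of $h$ are geometric, these ratios are at least $\theta^{N-1}$ and $\theta^{-(N-1)}$ respectively. This gives the first assertion.

If $a\le4N$, the increments of $h$ on $[0,b]$ differ by factors of at most $e^{2/5}$. Then $h(b)/h(a)\ge1+e^{-2/5}/8>e^{1/25}$, a contradiction. The proof for $G-b$ is symmetric. ∎

So, when $N\ge2$, we have $\lambda\asymp1$, and the increments of $h$ on $W^*=[a-4N,b+4N]$ are comparable with one another. Suppose that $\mathcal L$ is pulled from fortune $i$ until the fortune leaves $(a',b')$, where $[a',b']\subset W^*$. The expected number of pulls made at $j\in(a',b')$ is

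$$\frac{[h(i\wedge j)-h(a')]\,[h(b')-h(i\vee j)]}{\lambda\,[h(j+1)-h(j)]\,[h(b')-h(a')]}\asymp\frac{(i\wedge j-a')(b'-i\vee j)}{b'-a'}.\tag{4.4}$$

By (3.1) we also have

$$d(j',\rho)\le C\,d(j,\rho)\qquad\text{for }j\le j'\text{ in }W^*.\tag{4.5}$$

**LEMMA 4.2.** Suppose $N\ge2$, $i\in W$ and $\Gamma(i,R)>0$. Then $D(a-1,R)\le CN^{-2}Q(i,R)^{1/3}$.

**PROOF.** We suppress $R$. If $f\ge0$ and $f\ge\mathcal Lf$, then (4.4) for the interval $W^*$ gives

$$f(i)\ge cN\sum_{j=a-2N}^{b+2N}(f-\mathcal Lf)(j).$$

First take $f=M\le1$, and keep the $N$ terms with $j\le a-1-N$. By (4.5), $D(a-1-N)\le CN^{-2}$.

Next take $f=M-U$, as Theorem 3.1 permits. By Lemma 2.1, $\Delta$ vanishes on $[a-N,a-1]$ or on $[b+1,b+N]$. On that interval $f-\mathcal Lf=D$. By (4.2) and (4.5), $D(b+N)\le CN^{-2}Q(i)$.

Finally, $b+N=a-1+2N$. So (3.1) and Hölder's inequality give

$$D(a-1)\le D(a-1-N)^{2/3}\,D(b+N)^{1/3}.\qquad∎$$

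**DEFINITION 4.1.** Let $n\ge1$, let $W$ be the window of the current fortune, and put $\nu=\lceil N/n\rceil$. A *phase of order $n$* is played as follows, with $W$ fixed.

At a state with $\Gamma=0$, pull $\mathcal R$. At a state with $\Gamma>0$ and fortune $i$, play a *block*. To do so, choose $J$ uniformly from $\{1,\dots,\nu\}$. Take the target $i+J$ if $\Delta$ vanishes at all fortunes $j\le i$, and the target $i-J$ otherwise. Pull $\mathcal L$ until the fortune reaches the target or leaves $W$.

Repeat until the fortune leaves $W$ or $n$ blocks have been completed.

By Lemma 2.1, all pulls on the side of $i$ away from the target cost nothing. The random target lets us compare the cost of the other pulls with the value of $\Delta$ at the end of the block.

**LEMMA 4.3.** There is an absolute constant $\gamma\in(0,1)$ with the following property. A phase of order $n$ has at most $2n$ runs, its expected cost is at most $CQ^{1/3}/n^2$, and its final time $T$ satisfies $EQ_T\le\gamma Q$. Its cost is zero if $n\ge N$.

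**PROOF.** The number of runs is clear from the definition.

(i) *The cost.* If $n\ge N$, then $\nu=1$ and every pull has cost zero. Suppose $n<N$, so that $N\ge2$.

Consider a block from $i$ with an upward target; the downward case is symmetric. For $j\in W$ with $i<j\le i+\nu$, let $q_j$ be the probability that pulls of $\mathcal L$ from $i$ reach $j$ before $a-1$. By (4.4), the expected number of pulls that the block makes at $j$ is at most $C(\nu-1)q_j$. The block ends at $j$ with probability $q_j/\nu$.

Let $Y$ be the value of $\Delta$ at the end of the block if it ends in $W$, and let $Y=0$ otherwise. Conditionally on the past, the expected cost of the block is at most

$$C\nu(\nu-1)EY\le C(N/n)^2EY.$$

After a block that ends in $W$, only $\mathcal R$ is pulled until the next block starts or the phase ends. During this time $\Delta$ is a submartingale, by (2.3). At the start of a block $\Delta=0$, since $\Gamma>0$ there. At most one block is followed by the end of the phase rather than by another block. So, if $T_1$ is the starting time of the first block and $\mathcal F_{T_1}$ is the history at that time, then on $\{T_1<T\}$

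$$E\Big[\sum_{\text{blocks}}Y\,\Big|\,\mathcal F_{T_1}\Big]\le E[\Delta(k_T,R_T)\mid\mathcal F_{T_1}]\le E[d(k_T,\rho)\mid\mathcal F_{T_1}]\le CD(a-1,R_{T_1}).$$

The second inequality is Theorem 3.1, and the third is (4.5). By Lemma 4.2, the last expression is at most $CN^{-2}Q_{T_1}^{1/3}$. Jensen's inequality and (4.3) now give the bound $CQ^{1/3}/n^2$.

(ii) *The decrease in $Q$.* A block whose target is outside $W$ is certain to leave $W$. Any other block leaves $W$ with probability at least $cJ/N$. Given $\rho$ and the past, each block therefore leaves $W$ with probability at least $c/n$. So, given any $\rho$, the phase ends outside $W$ with probability at least $c$.

Suppose $h(k)\le1/2$, and put $Z=h(k_T)/h(k)$. If $k_T\notin W$, then $|Z-1|\ge c$. Given any $\rho\le\lambda$, we have $EZ\le1$, and so

$$E\sqrt Z=\tfrac12E(1+Z)-\tfrac12E(\sqrt Z-1)^2\le1-c.$$

This improves the bound on the first factor in (4.3) by the factor $1-c$. If $h(k)>1/2$, the same argument with $1-h$ improves the bound on the second factor. ∎

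**PROOF OF THEOREM 4.1.** First let the goals be finite. Given $n\ge1$, let $I$ be the least nonnegative integer with $\gamma^I\le n^{-2}$. Play phases of orders $n_i=\lceil n\gamma^{i/9}\rceil$ for $0\le i<I$. Then follow the better of the two strategies that never switch.

The number of runs is at most $1+2\sum n_i\le Cn$. By Lemma 4.3, Jensen's inequality and (4.2), the expected total cost is at most

$$\sum_{i<I}\frac{C(\gamma^iQ)^{1/3}}{n^2\gamma^{2i/9}}+\gamma^IQ\le\frac{CQ^{1/3}}{n^2}.$$

Together with (4.2) for small $m$, this gives

$$U-U_m\le CQ^{1/3}/(m+1)^2.\tag{4.6}$$

Since $|\log\theta|\ge2|2\lambda-1|$, Lemma 4.1 shows that every window has at most $2\Lambda$ points. Play $I'=\lfloor m/(8\Lambda)\rfloor$ phases of order $\lfloor2\Lambda\rfloor$. They cost nothing, use at most $m/2$ runs, and reduce the expectation of $Q$ to at most $\gamma^{I'}$. Applying (4.6) afterwards, with $\lfloor m/2\rfloor$ switches, proves (4.1).

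There remain the cases with an infinite goal.

(i) If $G=\infty$ and $\lambda\le1/2$, pulling only $\mathcal R$ is optimal. If $G=\infty$, $g=-\infty$ and $\lambda>1/2$, pulling only $\mathcal L$ is optimal.

(ii) Suppose $G=\infty$, $g$ is finite and $\lambda>1/2$. Replacing $G$ by a finite $G'>k$ does not decrease $U$. For $m\ge1$, use the strategy above with $m-1$ switches for the goal $G'$, and pull $\mathcal L$ forever on reaching $G'$. This loses at most $C/m^2+\theta^{G'-g}$. Let $G'\to\infty$.

(iii) Suppose $g=-\infty$ and $G$ is finite. Every successful path is bounded below, so $U$ is the supremum of the values for finite lower goals $g'$. A strategy for $g'$ can be continued beyond $g'$ with no further switch. Let $g'\to-\infty$. ∎

## 5. A Lower Bound for the Class $\mathbf R_\beta$

Let $\mathbf R_\beta$ be the class of priors supported on $\{1-\beta,\beta\}$. For $G=\infty$ and finite $g$, Section 6 of Berry and Fristedt (1980) gives an optimal strategy for this class that switches at most once. With a finite upper goal, the same class is as unfavorable as any, up to a constant factor.

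**THEOREM 5.1.** Let $m\ge0$, $\lambda=1/2$, $g=0$ and $G=N\ge C(m+1)$, and define $\beta$ by $\beta/(1-\beta)=e^{1/N}$. There are a fortune $k$ and a prior $R\in\mathbf R_\beta$ for which

$$U(k,R)-U_m(k,R)\ge\frac c{(m+1)^2}.$$

**REMARK.** By (4.1), a loss of this order with finite goals requires both $G-g\ge cm$ and $|2\lambda-1|\le C/m$.

Throughout this section $N$ is large. For an integer $s$, let $r(s)=e^{s/N}/(1+e^{s/N})$. Write $(k,s)$ for the state with fortune $k$ and $P(\rho=\beta)=r(s)$.

A pull of $\mathcal L$ leaves $s$ fixed, and we say that it moves along *row* $s$. A pull of $\mathcal R$ changes $k$ and $s$ by the same amount, and we say that it moves along *column* $x=k-s$. Rows and columns consist of states with $1\le k\le N-1$. We call $\kappa$ of (2.3) the *mass* at a state with $2\le k\le N-2$. Lemma 2.1 has two consequences.

(a) Along a row, $\Gamma$ is convex in $k$, with second difference $2\kappa$.

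(b) Along a column, $\Delta$ is convex in the martingale coordinate $r$. The mass equals the increase in slope multiplied by $p[r(s+1)-r(s)]$. This factor is $\asymp1/N$ when $|s|\le N$.

We shall show that the mass lies on a monotone path, and that on part of this path each row and each column has mass of order $N^{-3}$. The cost of the wrong arm then grows linearly with the distance from the path.

Put $\Theta=\Delta-\Gamma=\mathcal RU-\mathcal LU$, so that $\Delta=\Theta^+$ and $\Gamma=\Theta^-$.

**LEMMA 5.1.** The function $\Theta(1,\cdot)$ is increasing, with increments at least $cN^{-3}$ for $|s|\le N$. For all $s$,

$$|\Theta(1,s)|+|\Theta(N-1,s)|\le CN^{-2},\qquad\Gamma(N-1,s+1)\ge\Gamma(N-1,s)-CN^{-3}.$$

Also, $\Delta(N-1,s)=0$ for all sufficiently negative $s$.

**PROOF.** Let $w_s(\rho)$ be the conditional probability of success of a strategy optimal at $(2,s)$. Let $v_s(\rho)$ be the conditional probability of ruin of a strategy optimal at $(N-2,s)$. By (2.1), both are $\asymp1/N$ for both values of $\rho$.

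Write $E_s$ for expectation under the prior of row $s$, and put

$$\langle f\rangle_s=E_s[(\rho-\tfrac12)f]=(\beta-\tfrac12)\,[r(s)f(\beta)-(1-r(s))f(1-\beta)].$$

We have

$$\Theta(1,s)=E_s[\rho w_{s+1}]-\tfrac12E_sw_s,\qquad\Theta(N-1,s)=\tfrac12E_sv_s-E_s[(1-\rho)v_{s-1}].$$

In each formula, substitute one of the two strategies for the other. Optimality gives

$$\langle w_s\rangle_s\le\Theta(1,s)\le\langle w_{s+1}\rangle_s,\qquad\langle v_s\rangle_s\le\Theta(N-1,s)\le\langle v_{s-1}\rangle_s.$$

Hence the increment of $\Theta(1,\cdot)$ from $s$ to $s+1$ is at least $\langle w_{s+1}\rangle_{s+1}-\langle w_{s+1}\rangle_s$. That of $\Theta(N-1,\cdot)$ is at most $\langle v_s\rangle_{s+1}-\langle v_s\rangle_s$. All the assertions follow, since $\beta-\frac12\asymp1/N$ and $r(s)\to0$ as $s\to-\infty$. ∎

Pulling only $\mathcal R$ succeeds with probability $F(k,s)=f(k/N,s/N)$, where

$$f(y,z)=\frac{e^{z+1}(1-e^{-y})+e^y-1}{(1+e^z)(e-1)}.$$

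The derivative $f_{yy}$ has the sign of $2y-z-1$, and $F-\mathcal LF$ has the sign of $s+N-2k$.

**LEMMA 5.2.** There is a nonincreasing function $t$ on $\{1,2,\dots\}$, with values in $\mathbb Z\cup\{-\infty\}$ and with $x+t(x)\le N-1$, such that the following hold in every column $x\ge1$.

(i) $\Delta(k,s)>0$ if and only if $s<t(x)$.

(ii) If $\Delta(k,s)>0$, then $\Delta(1,s)>0$ and $\Gamma(j,s)=0$ for all $j\le k$.

(iii) The mass is zero unless $t(x+1)\le s\le t(x)$.

**PROOF.** Suppose that $\Delta(N-1,s)>0$ for some $s$, and take the least such $s$. By (3.2), $\Delta(N-1,s)\le(1-p)\Delta(N-2,s-1)$. By (b), $\Delta$ is then positive on the whole column through $(N-1,s)$. So $U=F$ on that column, and at $(N-1,s)$

$$0<\Delta=F-\mathcal LU\le F-\mathcal LF.$$

This forces $s\ge N-1$.

Thus in every column $x\ge1$, $\Delta$ vanishes at fortune $N-1$. By (b), it is nonincreasing along the column. Let $t(x)$ be one more than the last row in which it is positive, or $-\infty$ if there is none. This gives (i).

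If $\Delta(k,s)>0$, then $\Delta(1,s-k+1)>0$, and so $\Delta(1,s)>0$ by Lemma 5.1. Now (a) gives (ii).

To prove monotonicity, suppose $t(x+1)$ is finite. By Lemma 5.1, $\Delta$ is positive at fortune $1$ in column $x$. By (ii), $\mathcal L\Gamma=\Gamma=0$ at every state of column $x$ with $k\ge2$ and $s<t(x+1)$. Hence $\kappa=0$ at these states. But $\kappa=\mathcal R\Delta>0$ at the first zero of $\Delta$ in the column, if that zero has fortune at most $N-2$. Therefore $t(x)\ge t(x+1)$.

We have just seen that $\kappa=0$ for $s<t(x+1)$. For $s>t(x)$ we have $\mathcal R\Delta=\Delta=0$. This gives (iii). ∎

The states with $t(x+1)\le s\le t(x)$ form a lattice path in the $(x,s)$ plane that moves right and down. We call it the *staircase*.

**LEMMA 5.3.** There are absolute constants $a,\eta\in(0,1/10)$ with the following properties.

(i) $\Gamma(j,s)=0$ for $j\le\eta N$ and $s\ge-5aN$.

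(ii) $\Delta(1,s)\asymp N^{-2}$ for $-4aN\le s\le0$.

(iii) Every staircase state in a column $x\in[aN,4aN]$ has its fortune in $[\eta N,(1-\eta)N]$.

**PROOF.** The function $f(\cdot,0)$ is strictly concave on $[0,\frac12]$ and equals $y$ at both ends. Also, $f$ increases with $z$. We can therefore fix $a$ so that $f(\frac14,z)\ge\frac14+c$ for $z\ge-5a$.

Put $k_0=\lceil\eta N\rceil$. For small $\eta$ we claim that

$$\text{each row }s\ge-5aN\text{ contains a state with }k\ge k_0\text{ and }\Delta>0.\tag{5.1}$$

Otherwise $U(\cdot,s)$ is affine on $[k_0,N]$. Since $U(k_0,s)\le u(k_0,\beta)\le2k_0/N$, we get $U(j,s)\le(j+k_0)/N$ on that interval. This contradicts $U\ge F$ at $j=\lfloor N/4\rfloor$.

Apply (5.1) and Lemma 5.2(ii) in row $\lceil-5aN\rceil$. They show that $\Theta(1,s)>0$ in that row, and hence in all later rows. Then (5.1) and (a) give (i), and Lemma 5.1 gives (ii).

Let $x\in[aN,4aN]$. Apply (5.1) in row $s=k_0-x-1$. Since $t$ is nonincreasing, $s<t(x+1)$. So $x+t(x+1)\ge k_0$, which is the lower bound in (iii).

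For the upper bound, suppose $k^*=x+t(x)>(1-\eta)N$. In column $x$, the function $U-F$ satisfies $U-F=\mathcal R(U-F)$ at fortunes below $k^*$, and it vanishes at fortune $0$. At $k^*$ it is at most $1-u(k^*,1-\beta)\le2\eta$. So $U-F\le2\eta$ at all fortunes up to $k^*$ in this column.

Take $\eta<a/8$, $k=\lceil(1-a/4)N\rceil$ and $s=k-x$. Then $k\le k^*$ and $0\le s/N\le1-9a/8$. Hence $f_{yy}(y,s/N)\ge c$ for $1-a/2\le y\le1$, with $c$ independent of $\eta$. Since $U(\cdot,s)$ is concave,

$$U(k,s)\ge\tfrac12[F(2k-N,s)+F(N,s)]\ge F(k,s)+c.$$

This is a contradiction for small $\eta$. ∎

**LEMMA 5.4.** There are a square $B=\{|x-x_1|\le L,\ |s-s_1|\le L\}$ and a function $\psi:\mathbb R\to\mathbb R$ with the following properties. The integer $L$ is at least $cN$, and the states in $B$ have $0<k<N$ and $|s|\le N$. The difference quotients of $\psi$ lie in $[-C,-c]$, and $\psi(x_1/N)=r(s_1)$. Finally, if

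$$\alpha=r(s)-\psi(x/N),\qquad\zeta=x/N-\psi^{-1}(r(s)),$$

then, for an absolute constant $C_0$, everywhere in $B$

$$\Gamma\ge cN^{-2}(\alpha-C_0/N)^+,\qquad\Delta\ge cN^{-2}(-\zeta-C_0/N)^+.\tag{5.2}$$

**PROOF.** Let $\mathcal C$ be the part of the staircase in columns $x\in[aN,4aN]$.

*Columns.* In such a column, $\Delta$ is affine in $r$ from fortune $1$ up to row $t(x+1)$. Call its slope there $-A_x$. At fortune $1$, $\Delta\asymp N^{-2}$. The affine part covers an $r$-interval of length at least $c$, so $A_x\le CN^{-2}$. Since $\Delta$ is convex and reaches zero within an $r$-interval of length at most $1$, we also have $A_x\ge cN^{-2}$. The final slope is zero. By (b), the column has total mass $\asymp N^{-3}$. Moreover, in this column,

$$\Delta\ge cN^{-2}[r(t(x+1))-r(s)]^+.\tag{5.3}$$

*Rows.* In a row that meets $\mathcal C$, (a) and Lemma 5.3(i) give

$$\Gamma(k,s)=2\sum_j(k-j)^+\kappa(j,s).\tag{5.4}$$

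Take $k=N-1$. By Lemmas 5.1 and 5.3(iii), the mass of $\mathcal C$ in any one row is at most $CN^{-3}$.

Let $(x,s)$ precede $(x',s')$ on $\mathcal C$. All the mass of the columns strictly between them lies in rows $s',\dots,s$. Comparing the column and row estimates,

$$x'-x\le C(s-s'+1).\tag{5.5}$$

The columns in $[2aN,3aN]$ carry mass at least $cN^{-2}$ in at most $2N+1$ rows. So some row $s_0$ receives at least $cN^{-3}$ from them. By (5.4), $\Gamma(N-1,s_0)\ge cN^{-2}$. By Lemma 5.1, a bound of the same form holds in all rows of $I=[s_0,s_0+\lfloor c_1N\rfloor]$, for a small absolute constant $c_1$.

By (5.5), we may take $c_1$ so small that the first column of $\mathcal C$ lies above $I$ and the last lies below it. All the mass in these rows is then on $\mathcal C$. For columns $x\ge1$ this is Lemma 5.2(iii). For columns $x\le0$ it follows from Lemma 5.2(ii), because $s<t(1)$.

By (5.4), each row of $I$ therefore has mass at least $cN^{-3}$ on $\mathcal C$. Comparing rows and columns again, for states of $\mathcal C$ with rows in $I$,

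$$s-s'\le C(x'-x+1).\tag{5.6}$$

If $\bar x(s)$ is the last column of $\mathcal C$ in row $s\in I$, then (5.4) also gives, in that row,

$$\Gamma\ge cN^{-3}[x-\bar x(s)]^+.\tag{5.7}$$

*The function $\psi$.* Choose $(x_1,s_1)\in\mathcal C$ in a middle row of $I$. Starting there, mark every $K$th state of the path in both directions, as far as the rows of $I$ extend. By (5.5) and (5.6), if $K$ is a large absolute constant, consecutive marked states differ in each coordinate by at least $1$ and at most $K$.

Join the corresponding points $(x/N,r(s))$ by segments, and extend linearly at both ends. This defines $\psi$. Every state of $\mathcal C$ with its row in $I$ lies within $C/N$ of the graph.

Take $L=\lfloor c_2N\rfloor$ with $c_2$ small. The rows of $B$ are then in $I$, and its fortunes are in $(0,N)$. By (5.6), its columns meet the staircase only in rows of $I$. Since $\alpha$ and $\zeta$ have the same sign and $|\alpha|\asymp|\zeta|$, (5.2) follows from (5.3) and (5.7). ∎

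**PROOF OF THEOREM 5.1.** Start at $(x_1,s_1)$, and consider a nonrandomized strategy with at most $m$ switches. Let $\varepsilon$ be its expected total cost, and let $T$ be the first time on the boundary of $B$. Put $H=\alpha^-+\zeta^+$. Then $H\asymp|\alpha|\asymp|\zeta|$, and $H=0$ at the start. We bound $EH_T$ from below and from above.

(i) *Every strategy moves away from the graph of $\psi$.* Let $X=(x-x_1)/N$ and $Y=r(s)-r(s_1)$. Both are martingales, and each pull changes only one of them. So $EX_TY_T=0$. The bounds on the slopes of $\psi$ give, in $B$,

$$XY\le|\alpha|-cX^2,\qquad XY\le|\zeta|-cY^2.$$

On the boundary of $B$ we have $X^2+Y^2\ge c$. Hence

$$EH_T\ge c.\tag{5.8}$$

(ii) *A run of small cost increases $H$ only slightly on average.* Divide the time up to $T$ into $m+1$ runs, some possibly empty. Primes will denote values at the end of a run, and unprimed symbols values at its start.

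In a run of $\mathcal R$, $\alpha$ is a martingale. So $\alpha^-$ and $\alpha^+$ have the same expected increment. Also, $\zeta^+$ is a Lipschitz function of $\alpha^+$ along the column. Put

$$\omega=\alpha-(C_0+1)/N,\qquad Z=|(\omega')^+-\omega^+|.$$

Conditionally on the history at the start of the run,

$$E(H'-H)\le C\,EZ+C/N.\tag{5.9}$$

Let $\chi(v)=(v^+)^3$. Checking the possible signs of $v$ and $w$ shows that

$$\chi(w)-\chi(v)-3(v^+)^2(w-v)\ge|w^+-v^+|^3.$$

Since $\omega$ is a bounded martingale during the run, $EZ^3\le E[\chi(\omega')-\chi(\omega)]$.

The steps of $\omega$ have size at most $1/N$. So the expected increase of $\chi(\omega)$ in one pull is at most

$$3N^{-2}(\omega+1/N)^+=3N^{-2}(\alpha-C_0/N)^+\le C\Gamma,$$

by (5.2). Therefore

$$EZ^3\le C\,E(\text{cost of the run}).\tag{5.10}$$

In a run of $\mathcal L$, $\zeta$ is a martingale and $\alpha^-$ is a Lipschitz function of $\zeta^-$ along the row. The same argument with $\omega=-\zeta-(C_0+1)/N$ gives (5.9) and (5.10) again.

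Sum (5.9) over the runs, and use (5.8), (5.10) and Hölder's inequality. The result is

$$c\le C(m+1)^{2/3}\varepsilon^{1/3}+C(m+1)/N.$$

If $N$ is at least a sufficiently large constant multiple of $m+1$, this gives $\varepsilon\ge c/(m+1)^2$. ∎

## 6. A Lower Bound for Distributions with Many Scales

Theorem 4.1 says little when $U$ is small. We now show that it has no counterpart for relative error. Both ends of (1.1) can be approached in the same problem, with any prescribed $U_m$ at the lower end. This proves the second assertion of (1.2).

**THEOREM 6.1.** Let $\lambda=1/2$, $g=0$ and $k=1$. For every $m\ge0$ and $\varepsilon>0$, there are a finite goal $G$ and a prior $R$ with finite support such that

$$U\ge(1-\varepsilon)M\qquad\text{and}\qquad U_m\le(\tfrac12+\varepsilon)M.$$

**PROOF.** Let $K$ be a positive integer, $J$ a positive even integer, and $n>K$ a multiple of $K$. Put $G=n^{2J}$. For $1\le j\le J$, define $N_j$ and $\rho_j$ by

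$$N_j=n^{2j-1},\qquad\frac{\rho_j}{1-\rho_j}=\exp\frac{(-1)^j}{N_j}.$$

When $\rho=\rho_j$, the better arm is $\mathcal R$ for even $j$ and $\mathcal L$ for odd $j$. Call it *arm $j$*. The function $u_j(i)=u(i,\rho_j\vee\frac12)$ is concave, and

$$u_j(i)=\frac iG\quad(j\text{ odd}),\qquad u_j(i)=\frac{1-e^{-i/N_j}}{1-e^{-G/N_j}}\quad(j\text{ even}).$$

Let $R(\{\rho_j\})$ be proportional to $1/u_j(1)$, and write $P_j$ for probability given $\rho=\rho_j$. For every strategy,

$$\frac{P(\text{success})}M=\frac1J\sum_{j=1}^J\frac{P_j(\text{success})}{u_j(1)}.\tag{6.1}$$

(i) *The bound on $U$.* Consider the following strategy. In round $i$, pull arm $i$ until the fortune reaches $n^{2i}$ or $0$. If it reaches $n^{2i}$ and $i<J$, make a test consisting of $\lceil N_i^2\sqrt n\,\rceil$ pulls of $\mathcal R$. If their sum exceeds $N_i\sqrt n/4$ in absolute value, use arm $i$ forever. Otherwise go on to round $i+1$.

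Fix $J$, let $n\to\infty$, and suppose $\rho=\rho_j$. For $i<j$, the mean of the sum in test $i$ is $o(N_i\sqrt n)$. For $i=j$, its absolute value is asymptotic to $N_i\sqrt n/2$. In both cases the standard deviation is $o(N_i\sqrt n)$. By Kolmogorov's inequality, with conditional probability tending to one, each of these tests decides correctly and keeps the fortune within $o(n^{2i})$ of $n^{2i}$.

For $i<j$ we have $n^{2i}/N_j\to0$. So round $i$ reaches its target with conditional probability asymptotic to $n^{-2}$. The gambler therefore begins round $j$, with fortune asymptotic to $n^{2j-2}$, with probability at least $(1-o(1))n^{-(2j-2)}$.

From there he succeeds with probability at least $(1-o(1))n^{2j-2}/G$ if $j$ is odd, and at least $(1-o(1))n^{2j-2}/N_j$ if $j$ is even. In both cases $P_j(\text{success})\ge(1-o(1))u_j(1)$. By (6.1), $U/M\to1$.

(ii) *The bound on $U_m$.* Fix a nonrandomized strategy with at most $m$ switches. Put $a_j=N_j/K$ and $b_j=KN_j$. The intervals $[a_j,b_j]$ are disjoint.

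Let $A_j$ be the event that $a_j$ is reached and that arm $j$ is pulled at the first visit there. Let $B_j$ be the event that $b_j$ is reached and that both arms are used between the first visits to $a_j$ and $b_j$.

Let $P_0$ be the law of play when $\rho=1/2$, and let $P^*=P_0(\,\cdot\mid\text{success})$. Different events $B_j$ require different switches. The events $A_{2i-1}$ and $A_{2i}$ can both occur only if there is a switch between the first visits to $a_{2i-1}$ and $a_{2i}$. Hence

$$\sum_jP^*(A_j)\le J/2+m,\qquad\sum_jP^*(B_j)\le m.\tag{6.2}$$

At the first visit to a fortune $i$, the sum of all results on $\mathcal R$ is at most $(m+1)i$ in absolute value, since each run contributes at most $i$. A result $z=\pm1$ on $\mathcal R$ multiplies the likelihood ratio of $P_j$ to $P_0$ by

$$\frac{\exp\big((-1)^jz/(2N_j)\big)}{\cosh\big(1/(2N_j)\big)}.$$

So the likelihood ratio at that visit is at most $e^{(m+1)i/N_j}$.

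Let $A$ be an event on which $i$ is reached and which is determined at the first visit to $i$. Then $P^*(A)=iP_0(A)$. By (2.1) and the concavity of $u_j$,

$$P_j(A,\text{ success})\le e^{(m+1)i/N_j}P_0(A)\,u_j(i)\le e^{(m+1)i/N_j}P^*(A)\,u_j(1).\tag{6.3}$$

We apply this to $A_j$ with $i=a_j$, and to $B_j$ with $i=b_j$.

A success outside $A_j\cup B_j$ requires the fortune to pass from $a_j$ to $b_j$ using only the worse arm. Under $P_j$, the fortune $a_j$ is reached with probability at most $u_j(1)/u_j(a_j)$.

If $j$ is even, then $u_j(a_j)\ge1/(2K)$, and the passage has probability $K^{-2}$. If $j$ is odd, the passage has probability

$$\frac{e^{1/K}-1}{e^K-1}\le\frac4{K^3},$$

and subsequent success has probability at most $u_j(b_j)=K^2u_j(a_j)$. In either case, these successes have probability at most $4u_j(1)/K$.

Combining this with (6.1), (6.2) and (6.3),

$$\frac{U_m}M\le e^{(m+1)/K}\Big(\frac12+\frac mJ\Big)+\frac{m\,e^{(m+1)K}}J+\frac4K.$$

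Choose $K$, and then $J$, so that the right side is at most $\frac12+\varepsilon$. Finally, choose $n$ so large that (i) gives $U\ge(1-\varepsilon)M$. ∎

## References

Altschuler, Jason and Kunal Talwar (2018). Online learning over a finite action set with limited switching. arXiv:1803.01548.

Berry, Donald A. (1972). A Bernoulli two-armed bandit. *Annals of Mathematical Statistics* 43 871–897.

Berry, Donald A. and Bert Fristedt (1979). Bernoulli one-armed bandits: arbitrary discount sequences. *Annals of Statistics* 7 1086–1105.

Berry, Donald A. and Bert Fristedt (1980). Two-armed bandits with a goal; I: One arm known. *Advances in Applied Probability* 12 No. 3. Also University of Minnesota Technical Report No. 344.

Bradt, R. N., S. M. Johnson and S. Karlin (1956). On sequential designs for maximizing the sum of $n$ observations. *Annals of Mathematical Statistics* 27 1060–1074.

Dixit, Avinash (1991). Analytical approximations in models of hysteresis. *Review of Economic Studies* 58 141–151.

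Mandelbaum, Avi, Larry A. Shepp and Robert J. Vanderbei (1990). Optimal switching between a pair of Brownian motions. *Annals of Probability* 18 1010–1033.

Riou, Charles, Junya Honda and Masashi Sugiyama (2022). The survival bandit problem. arXiv:2206.03019.

Simchi-Levi, David and Yunzong Xu (2019). Phase transitions in bandits with switching constraints. arXiv:1905.10825.
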